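\documentclass[10pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\neu}{ne}
\DeclareMathOperator{\we}{we}
\DeclareMathOperator{\Ent}{Ent}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{The law of the optimal periodic orbit of a random Haar series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pick a function at random from one of the Hilbert bricks that Bochi and Zhang introduced for the one-sided shift on two symbols. What is the probability that a given periodic orbit maximizes its time averages? For rapidly decaying gauges we answer with a product formula over the bispecial words of the orbit. We then ask what the optimal orbit looks like when it happens to be long, and find a transition at H\"older regularity. For the gauge $\theta^{n^\gamma}$, long optimal orbits have nearly maximal subword complexity and equidistribute to the measure of maximal entropy if $\gamma>1$, and they have nearly minimal complexity if $\gamma<1$. In both cases we obtain the exact logarithmic asymptotics of the law of the period.
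\end{abstract}

\maketitle

\section{Introduction}

\subsection{Which periodic orbit is the optimal one?}

Given a dynamical system and a continuous function $f$, an invariant probability measure is called \emph{maximizing} if it gives $f$ the largest possible integral. Hunt and Ott \cite{HO} conjectured that for chaotic systems and typical regular functions the maximizing measure is periodic. For expanding maps, Contreras \cite{Co} proved this for topologically generic Lipschitz functions.

The probabilistic version was first attacked by Bochi and Zhang \cite{BZ}. Working on the full shift, they perturbed a function by a Haar series with independent uniform coefficients, that is, by a random element of a \emph{Hilbert brick}. They proved that the maximizing measure is almost surely periodic if the coefficients decay at a suitable doubly exponential rate. Ding, Li and Zhang \cite{DLZ} weakened the decay condition. Gao, Shen and Zhang \cite{GSZ} treated analytic expanding circle maps, and recently Hao, Koval and Li \cite{HKL} proved prevalence of periodicity among all Lipschitz functions on a subshift of finite type.

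These theorems say that some periodic orbit is selected, but not which one. A Hilbert brick assigns a probability to each periodic orbit, namely the mass of the normal cone to the set of invariant measures at that orbit. We ask:
\begin{quote}
\emph{What is this probability? In particular, among the orbits of a given large period, which ones are likely to be optimal?}
\end{quote}

We have not found these questions in the literature. The closest work seems to be the following. Hunt and Ott predicted that long periods are exponentially rare in parameterized families, and it is observed in \cite[Remark~1.2]{BZ} that on suitable bricks they are as rare as one wishes. For the doubling map and translates of the cosine, all optimal orbits are Sturmian \cite{Bo}. The length of the optimal cycle in a complete graph with independent weights is studied in \cite{MW,DSW}.

The cosine family suggests that a long optimal orbit should be combinatorially simple. So do the theorems saying that typical maximizing measures have zero entropy \cite{Mo,HKL}, and the observation in \cite[\S6]{BZ} that de~Bruijn sequences appear to be ``blunt'' vertices of the relevant polytopes. We will see that this guess is right for bricks rougher than H\"older, and as wrong as possible for smoother ones.

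\subsection{Precise statements}\label{ss.precise}

Let $\sigma$ be the shift on $\Omega=\{0,1\}^\N$. For a finite word $\omega$, let $\chi_\omega$ be the characteristic function of the cylinder $[\omega]$, and let $h_\omega=(\chi_{\omega0}-\chi_{\omega1})/2$ be the corresponding \emph{Haar function}. In this paper a \emph{gauge} is a sequence $(b_n)_{n\ge0}$ of positive numbers with $\sum nb_n<\infty$, and we write $\theta_n=b_{n+1}/b_n$. A random element of the Hilbert brick is the function
\[
f=\sum_\omega c_\omega h_\omega ,
\]
where the $c_\omega$ are independent and uniformly distributed on $[-b_{|\omega|},b_{|\omega|}]$.

For a periodic measure $\mu$, let
\[
P(\mu)=\P(\mu\text{ is maximizing for }f).
\]
Two given distinct measures almost surely give different integrals to $f$, so these events are essentially disjoint.

Let $\mu$ have least period $p\ge2$. Its \emph{language} $L$ is the set of words $w$ with $\mu[w]>0$; the other words are called \emph{absent}. Let $L_n$ be the set of words of length $n$ in $L$, and put
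\[
K_n=\#L_n,\qquad s_n=K_{n+1}-K_n .
\]
The \emph{complexity} $K_n$ increases strictly until it reaches $p$, so
\begin{equation}\label{e.K}
\min(n+1,p)\le K_n\le\min(2^n,p),\qquad \sum_n s_n=p-1 .
\end{equation}

The \emph{corners} of a word $\omega$ are the four words $x\omega y$ with $x,y\in\{0,1\}$. The word $\omega$ is \emph{right special} if $\omega0,\omega1\in L$, \emph{left special} if $0\omega,1\omega\in L$, and \emph{bispecial} if it is both. As in \cite{Ca}, a bispecial word is \emph{strong}, \emph{neutral} or \emph{weak} according as four, three or two of its corners belong to $L$. Let $\neu(\mu)$ and $\we(\mu)$ be the numbers of neutral and weak words, and define
\[
W(\mu)=\frac{p}{2^{\neu(\mu)}\,6^{\we(\mu)}}\prod_{n\ge0}\theta_n^{\,s_n}.
\]
For example, the orbits $\overline{01}$, $\overline{001}$, $\overline{0001}$, $\overline{0011}$ have weights $\theta_0/3$, $\theta_0\theta_1/4$, $\theta_0\theta_1\theta_2/6$, $\theta_0\theta_1^2/9$.

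\begin{theorem}[Product formula]\label{t.product}
Let $\mu$ range over the periodic measures of period $p\ge2$.
\begin{enumerate}
\item[(a)] If $\theta_n\le1/200$ for all $n$, then
\[
\prod_{\omega\text{ bispecial}}\big(1-120\,\theta_{|\omega|+1}\big)\le\frac{P(\mu)}{W(\mu)}\le\prod_{\omega\text{ bispecial}}\big(1+15\,\theta_{|\omega|+1}\big).
\]
\item[(b)] If $\sum2^n\theta_n<\infty$, then $\log P(\mu)=\log W(\mu)+O(1)$.
\item[(c)] If $\theta_n\to0$, then $\log P(\mu)=\sum_n s_n\log\theta_n+O(p)$.
\end{enumerate}
The implied constants depend only on the gauge.
\end{theorem}

Thus $P(\mu)/W(\mu)\to1$ for each $\mu$ as $\sup\theta_n\to0$. Part (b) covers every admissible gauge of \cite{BZ} that depends only on the length of the word. For these, the formula is correct within a bounded factor for all orbits at once.

\subsection{Long optimal orbits}

Let $P_p$ be the sum of $P(\mu)$ over the measures of period $p$. Let $\mu_p$ be the optimal periodic measure conditioned to have period $p$, so that $\mu_p=\mu$ with probability $P(\mu)/P_p$.

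By \eqref{e.K}, the weight of an orbit of period $p$ contains exactly $p-1$ factors $\theta_n$. The complexity only decides at which levels they are taken. Decreasing ratios $\theta_n$ should therefore favor complicated orbits, and increasing ratios simple ones. This is confirmed by the next result, whose second part lies outside the range of Theorem~\ref{t.product}.

\begin{theorem}\label{t.transition}
Let $b_n=\theta^{n^\gamma}$, where $0<\theta<1$, and let $p\to\infty$.
\begin{enumerate}
\item[(a)] If $\gamma>1$, then
\[
\log P_p\sim\gamma\,p\,(\log_2p)^{\gamma-1}\log\theta .
\]
For every $\epsilon>0$ we have $K_{\lceil(1+\epsilon)\log_2p\rceil}(\mu_p)/p\to1$ in probability. Moreover, $\mu_p$ converges in probability to the unbiased Bernoulli measure.
\item[(b)] If $0<\gamma<1$, then
\[
\log P_p\sim p^\gamma\log\theta ,
\]
and $\max_{n\le p}|K_n(\mu_p)-n|/p\to0$ in probability.
\end{enumerate}
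\end{theorem}

So the two phases approach the two opposite bounds in \eqref{e.K}. For the gauge $b_n=e^{-3^n}$, which is admissible in the sense of \cite{BZ}, an optimal orbit of period $2^n$ is exactly a de~Bruijn sequence with probability tending to $1$: see Proposition~\ref{p.fast}.

At the critical value $\gamma=1$ the functions are H\"older, and the weights of all orbits of period $p$ contain the same factor $\theta^{p-1}$. The constants $2$ and $6$ now decide the outcome, and complicated orbits win by a narrow margin.

\begin{theorem}\label{t.critical}
Let $b_n=\theta^n$ with $\theta\le10^{-4}$. Then $P_p\ge e^{0.04p}\,\theta^p$ for all large $p$, and every limit in law of a subsequence of $(\mu_p)$ almost surely has entropy at least $0.03$.
\end{theorem}

\subsection{Main ideas of the proofs and organization of the paper}

Modulo coboundaries, a function has one degree of freedom for each word $\omega$: a coupling between the letters on the two sides of $\omega$. For $\mu$ to be optimal, this coupling must nearly vanish at strong words and have the right sign at neutral words, while each weak word leaves an interval of freedom. The Jacobian relating the freedoms to the constraints is the index of a lattice, and it equals the period. This is the content of Section~\ref{s.product}, which follows some preliminaries in Section~\ref{s.words}. Theorems~\ref{t.transition}(a) and~\ref{t.critical} are deduced in Section~\ref{s.fast}.

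For $\gamma<1$ a union bound over the orbits is too costly. In Section~\ref{s.upper} we replace it with a packing argument, in the spirit of the isolation lemma \cite{MVV}, of its proof by injection \cite{Ta}, and of the perturbation arguments of \cite{DLZ,HKL}. Counting paths by their subword statistics along a geometric sequence of lengths also has a counterpart in \cite{HKL}. The matching lower bound comes from a single Sturmian orbit, and is proved in Section~\ref{s.lower}. Section~\ref{s.questions} lists some questions.

\section{More about words and step functions}\label{s.words}

Angle brackets denote integration. A \emph{step function of level $n$} depends only on the first $n$ letters. An example is the truncation $A_nf=\sum_{|\omega|<n}c_\omega h_\omega$. A measure that maximizes infinitely many truncations maximizes $f$, so by Fatou's lemma
\begin{equation}\label{e.fatou}
P(\mu)\ge\limsup_{N\to\infty}\P(\mu\text{ is maximizing for }A_{N+1}f).
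\end{equation}

Write $g\simeq g'$ if $\langle g-g',\nu\rangle$ is the same for all invariant probabilities $\nu$. Then
\begin{equation}\label{e.relations}
\chi_{v0}+\chi_{v1}=\chi_v\simeq\chi_{0v}+\chi_{1v}.
\end{equation}
The step functions of level $N+1$ modulo $\simeq$ form a space of dimension $2^N$: see \cite[\S3.5]{BZ}.

Fix $\mu$ of period $p\ge2$. There are $s_n$ right special words of length $n$. Hence there are $p-1$ right special words in all, of lengths at most $p-2$. Counting the corners of the words in $L_n$ gives Cassaigne's formula \cite{Ca}:
\begin{equation}\label{e.cassaigne}
s_{n+1}-s_n=\#\{\text{strong words of length }n\}-\#\{\text{weak words of length }n\}.
\end{equation}
Since $s_0=1$, there are $\we(\mu)-1$ strong words.

The \emph{sign} of the corner $x\omega y$ is $(-1)^{x+y}$. The two absent corners of a weak word have the same sign. A word that is not bispecial has absent corners of both signs.

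Put $\ell_n=-\log\theta_n$. For $1\le j<p$, let $\tau_j$ be the largest $n$ with $K_n\le j$. Exactly $s_n$ of these numbers equal $n$. Together with \eqref{e.K}, this gives
\begin{equation}\label{e.tau}
\sum_{n\ge m}s_n\ell_n=\sum_{j=K_m}^{p-1}\ell_{\tau_j},\qquad\lfloor\log_2j\rfloor\le\tau_j\le j-1 .
\end{equation}

Let $\Gamma_n$ be the subgraph of the de~Bruijn graph with nodes $L_n$ and arcs $L_{n+1}$. It is strongly connected. Let $H_n\le\log p$ be the entropy of $\mu$ on cylinders of length $n$. The sequences $H_n/n$ and $H'_n=H_{n+1}-H_n$ are nonincreasing, and $H_n'\le H_n/n$.

\section{Proof of the product formula}\label{s.product}

In this section $\mu$ is a fixed measure of period $p\ge2$.

\subsection{Defects}

Let $\xi\ne\eta$ be points of the orbit, say $\xi=\sigma^q\eta$ with $0<q<p$. Let $u_t$ be the word of length $t$ that precedes $\xi$ along the orbit. For a function $g$ with summable variations, put
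\[
D_{\xi,\eta}(g)=\sum_{t\ge1}\big[g(u_t\eta)-g(u_t\xi)\big]+\sum_{t=0}^{q-1}\big[g(\sigma^t\eta)-\langle g,\mu\rangle\big].
\]
This is the gain from a single jump from $\xi$ to $\eta$. (Such defect energies are the classical way of computing locking intervals in one-parameter families: see for example \cite{BB}.) Indeed, let $\nu_k$ be the periodic measure obtained by repeating the word $u_{q+kp}$. Since $\eta=u_{q+kp}\,\xi$, dominated convergence gives
\[
D_{\xi,\eta}(g)=\lim_{k\to\infty}(q+kp)\,\langle g,\nu_k-\mu\rangle .
\]
Therefore $D_{\xi,\eta}(g)$ depends only on the class of $g$ modulo $\simeq$, and it is nonpositive if $\mu$ maximizes $g$.

For each neutral or weak word $\omega$, \emph{mark} an absent corner $x\omega y$. Writing $\bar x=1-x$, we have $x\omega\bar y\in L$ and $\bar x\omega y\in L$. Choose points of the orbit $\xi\in[\omega\bar y]$ and $\eta\in[\omega y]$, preceded by $x$ and $\bar x$ respectively, and define
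\[
D_\omega=D_{\xi,\eta},\qquad\delta_\omega=-(-1)^{x+y}(c_{0\omega}-c_{1\omega}).
\]
The point $u_t\eta$ begins with $u_t\omega\in L$. Hence, for every absent word $v$ with $|v|\le|\omega|+2$,
\begin{equation}\label{e.Dtriangular}
D_\omega(\chi_v)=\begin{cases}1&\text{if $v$ is the marked corner of }\omega,\\0&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{l.necessary}
Let $e_n=2\sum_{k\ge n+2}(k-n)b_k$. If $\mu$ maximizes $f$, then every neutral or weak word satisfies
\[
0\le-D_\omega(f)\le\delta_\omega+e_{|\omega|}.
\]
\end{lemma}

\begin{proof}
Let $n=|\omega|$, and let $u'_t$ be the word of length $t$ preceding $\eta$. Then
\[
D_{\xi,\eta}(f)+D_{\eta,\xi}(f)=\sum_{t\ge1}\big[f(u_t\eta)-f(u_t\xi)+f(u'_t\xi)-f(u'_t\eta)\big].
\]
The Haar functions indexed by words of length $k$ contribute only to the terms with $t\le k-n$, and at most $2b_k$ in absolute value to each. For $k=n+1$ their contribution is exactly $-\delta_\omega$. So the sum is at least $-\delta_\omega-e_n$. Both terms on the left are nonpositive, and the lemma follows.
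\end{proof}

\subsection{The period as a Jacobian}

The \emph{pivots} are the empty word and the words $0\omega$ with $\omega$ strong. There are as many pivots as weak words.

\begin{lemma}\label{l.det}
The square matrix $\big(D_\omega(h_v)\big)$, where $\omega$ is weak and $v$ is a pivot, has determinant $\pm1/p$.
\end{lemma}

\begin{proof}
Fix $N\ge p$, and work in the space of step functions of level $N+1$ modulo $\simeq$. Let $\Lambda$ be the group generated by the $\chi_v$ with $|v|\le N+1$. By \eqref{e.relations} it is generated by $\chi_0$ and the $\chi_{0\omega0}$ with $|\omega|<N$. These are $2^N$ elements, so $\Lambda$ is a lattice and they form a basis of it. The functions $h_\varnothing$ and $h_{0\omega}$ are obtained from this basis by a unitriangular change. We call them the \emph{Haar basis}.

Let $\Lambda_0\subset\Lambda$ be generated by the absent words. We claim that it has index $p$. No word of length $N$ is special, so by \eqref{e.relations} the $p$ functions $\chi_v$ with $v\in L_{N+1}$ are congruent modulo $\Lambda_0$. They generate the quotient, and their sum is congruent to $1\simeq0$. Hence the index divides $p$. On the other hand, an integer-valued $g\simeq0$ has an integer mean, as one sees at a fixed point. So $g\mapsto p\langle g,\mu\rangle$ defines a surjection $\Lambda/\Lambda_0\to\Z/p\Z$. This proves the claim.

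Let $\cB$ consist of all absent corners of bispecial words, together with one absent corner of every other word $\omega$ with $|\omega|<N$. If $\omega$ is not bispecial, \eqref{e.relations} shows that its absent corners are equal up to sign modulo shorter absent words. By induction, $\cB$ generates $\Lambda_0$. Its cardinality is $2^N-1-(\we(\mu)-1)+\we(\mu)=2^N$. So it is a basis of $\Lambda_0$, with determinant $\pm p$ relative to the Haar basis.

Let $\varphi_\omega$ be the coordinate along $h_{0\omega}$ in the Haar basis. If $|v|\le|\omega|+2$, then $\varphi_\omega(\chi_v)$ is $\pm1$ when $v$ is a corner of $\omega$, and $0$ otherwise. Consider the $2^N$ functionals $\varphi_\omega$ ($\omega$ not strong) and $D_\omega$ ($\omega$ weak). By \eqref{e.Dtriangular}, their matrix on $\cB$ is block triangular, with diagonal blocks $(\pm1)$ or $\left(\begin{smallmatrix}\pm1&\pm1\\1&0\end{smallmatrix}\right)$. So their matrix on the Haar basis has determinant $\pm1/p$. Expanding along the rows $\varphi_\omega$ leaves the matrix in the statement.
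\end{proof}

\subsection{The upper bound}

Condition on all coefficients other than those of the pivots. This fixes the independent variables $\delta_\omega$. By Lemmas~\ref{l.necessary} and~\ref{l.det},
\begin{equation}\label{e.upper0}
P(\mu)\le p\prod_{v\text{ pivot}}\frac1{2b_{|v|}}\ \prod_{\omega\text{ neutral}}\P(\delta_\omega\ge-e_{|\omega|})\prod_{\omega\text{ weak}}\E(\delta_\omega+e_{|\omega|})^+ .
\end{equation}
Write $b=b_{|\omega|+1}$. The variable $\delta_\omega$ is symmetric, its density is at most $1/(2b)$, and $\E\delta_\omega^+=b/3$. By \eqref{e.cassaigne},
\[
\prod_{v\text{ pivot}}b_{|v|}^{-1}\prod_{\omega\text{ weak}}b_{|\omega|+1}=b_0^{-1}\prod_nb_{n+1}^{\,s_n-s_{n+1}}=\prod_n\theta_n^{\,s_n}.
\]
So the right side of \eqref{e.upper0} would equal $W(\mu)$ if the $e_n$ were zero. Taking them into account, we get, for every gauge,
\begin{equation}\label{e.upper}
P(\mu)\le W(\mu)\prod_{\omega\text{ bispecial}}\Big(1+\frac{3e_{|\omega|}}{b_{|\omega|+1}}\Big).
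\end{equation}
Under the hypothesis of Theorem~\ref{t.product}(a) we have $e_n\le5b_{n+2}$, which gives the upper bound stated there.

\subsection{The lower bound}

Assume that $\theta_n\le1/200$ for all $n$. In view of \eqref{e.fatou}, we replace $f$ by $A_{N+1}f$, where $N\ge p$. Put $e'_n=40b_{n+2}$, and fix values of the non-pivot coefficients such that
\begin{equation}\label{e.good}
\delta_\omega\ge e'_{|\omega|}\ \ (\omega\text{ neutral or weak}),\qquad|c_{1\omega}|\le b_{|\omega|+1}-e'_{|\omega|}\ \ (\omega\text{ strong}).
\end{equation}
For each weak word choose a parameter $r_\omega\in[0,\delta_\omega-e'_{|\omega|}]$. We will find values of the pivot coefficients inside the brick, and numbers $t_v\ge0$, such that
\begin{equation}\label{e.certificate}
f\simeq-\sum_{v\text{ absent}}t_v\chi_v .
\end{equation}
Clearly $\mu$ maximizes such a function.

We sweep through the levels $n=N-1,\dots,0$, carrying a remainder $\rho_{n+2}$ of level $n+2$ with $\|\rho_{n+2}\|_\infty\le10b_{n+2}$. Initially $\rho_{N+1}=0$. Let
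\begin{equation}\label{e.g}
g=\rho_{n+2}+\sum_{|v|=n+1}c_vh_v .
\end{equation}
For $|\omega|=n$, the mixed difference $\Delta_\omega=\sum_{x,y}(-1)^{x+y}g(x\omega y)$ is within $e'_n$ of $c_{0\omega}-c_{1\omega}$. We cancel it as follows.
\begin{itemize}
\item If $\omega$ is strong, choose $c_{0\omega}$ so that $\Delta_\omega=0$. By \eqref{e.good}, $|c_{0\omega}|\le b_{n+1}$.
\item If $\omega$ is neutral, its absent corner $v$ has sign opposite to $\Delta_\omega$, by \eqref{e.good}. Put $t_v=|\Delta_\omega|$.
\item If $\omega$ is weak, the same holds for both absent corners, and $|\Delta_\omega|\ge r_\omega$. Put $t_v=r_\omega$ for the marked corner and $t_v=|\Delta_\omega|-r_\omega$ for the other.
\item Otherwise fix in advance two absent corners of opposite signs. Put $t_v=|\Delta_\omega|$ for the one whose sign is opposite to $\Delta_\omega$.
\end{itemize}
The remaining $t_v$ are zero. The function $g'=g+\sum_{|v|=n+2}t_v\chi_v$ satisfies $\|g'\|_\infty\le5\|g\|_\infty$, and its mixed differences vanish. That is,
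\[
g'(x\omega y)=g'(x\omega0)+\big[g'(0\omega y)-g'(0\omega0)\big].
\]
This is a function of $x\omega$ plus a function of $\omega y$. So $g'\simeq\rho_{n+1}$ for a step function of level $n+1$ with
\[
\|\rho_{n+1}\|_\infty\le15\|g\|_\infty\le15\big(10b_{n+2}+\tfrac12b_{n+1}\big)\le10b_{n+1}.
\]
At the end, choose $c_\varnothing=\rho_1(1)-\rho_1(0)$. Then $|c_\varnothing|\le20b_1\le b_0$, and \eqref{e.certificate} holds.

By \eqref{e.certificate} and \eqref{e.Dtriangular}, $-D_\omega(f)$ equals $r_\omega$ plus a continuous function of the $r_{\omega'}$ with $|\omega'|>|\omega|$. So the map $(r_\omega)\mapsto(-D_\omega(f))$ is injective and preserves volume. By Lemma~\ref{l.det}, the pivot vectors we have produced fill a set of volume $p\prod_{\omega\text{ weak}}(\delta_\omega-e'_{|\omega|})$. Integrating over \eqref{e.good}, as for the upper bound, we obtain
\[
P(\mu)\ge W(\mu)\prod_{\omega\text{ bispecial}}\Big(1-\frac{3e'_{|\omega|}}{b_{|\omega|+1}}\Big).
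\]
This completes the proof of part (a).

\begin{proof}[Proof of Theorem~\ref{t.product}(b) and (c)]
There are at most $2^n$ bispecial words of length $n$, and fewer than $p$ in all. Since $e_n/b_{n+1}=O(\theta_{n+1})$, the upper bounds follow from \eqref{e.upper}.

For the lower bounds, apply part (a) to the smaller gauge $b'_n=\min_{j\le n}200^{j-n}b_j$. It agrees with $b_n$ for large $n$, so its brick has positive probability inside the original one. Since $s_n\le2^n$, the change of gauge alters $W(\mu)$ by a bounded factor.
\end{proof}

\section{Fast and geometric gauges}\label{s.fast}

\begin{proposition}\label{p.fast}
If $\ell_n$ is nondecreasing and tends to infinity, then
\[
\log P_p=-\sum_{j=1}^{p-1}\ell_{\lfloor\log_2j\rfloor}+O(p).
\]
If moreover $(\ell_n-\ell_{n-1})/2^n\to\infty$, then $K_n(\mu_{2^n})=2^n$ with probability tending to $1$.
\end{proposition}

\begin{proof}
By Theorem~\ref{t.product}(c) and \eqref{e.tau}, $\log P(\mu)=-\sum_j\ell_{\tau_j}+O(p)$ and $\tau_j\ge\lfloor\log_2j\rfloor$. For every $p$ there is an orbit with $K_n=\min(2^n,p)$ for all $n$ \cite[Corollary~1]{GHS}, and it has $\tau_j=\lfloor\log_2j\rfloor$. As there are at most $2^p$ orbits, the first claim follows. If $p=2^n$ and $K_n<p$, then $\tau_{p-1}\ge n$. So $\sum_j\ell_{\tau_j}$ exceeds its minimum by at least $\ell_n-\ell_{n-1}$, which gives the second claim.
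\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.transition}(a)]
Here $\ell_n$ increases and $\ell_n\sim\gamma n^{\gamma-1}|\log\theta|$, so Proposition~\ref{p.fast} gives the asymptotics of $\log P_p$.

Let $n=\lceil(1+\epsilon)\log_2p\rceil$ and $\epsilon'>0$. If $K_n\le(1-\epsilon')p$, then at least $\epsilon'p$ of the $\tau_j$ are at least $n$. In that case $\sum_j\ell_{\tau_j}$ exceeds its minimum by at least a constant times $p(\log p)^{\gamma-1}$. This outweighs the error $O(p)$ and the number of orbits, so $K_n(\mu_p)/p\to1$.

If $K_n\ge(1-\epsilon)p$, then at least $(1-2\epsilon)p$ words of length $n$ have mass exactly $1/p$. For each fixed $k$ and large $p$, this gives $H_k/k\ge H_n/n\ge(1-4\epsilon)\log2$. As $\epsilon$ is arbitrary, the distribution of words of length $k$ under $\mu_p$ tends to the uniform one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.critical}]
Take a uniformly random cyclic word of length $p$. It is primitive except with exponentially small probability. We estimate the expectation of $X=\neu\cdot\log2+\we\cdot\log6$.

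There are $O(2^{-R}p)$ words shorter than $\log_2p-R$. The expected number of repeated words longer than $\log_2p+R$ is also $O(2^{-R}p)$. So it suffices to consider lengths $n$ with $|n-\log_2p|\le R$, and then let $R\to\infty$. All but $O(2^{n/2})$ words $\omega$ of length $n$ have no period at most $n/2$. For these, the Chen--Stein bound \cite{AGG} shows that the numbers of occurrences of the four corners are within $O(pn2^{-3n/2})$, in total variation, of independent Poisson variables of mean $x_n=p2^{-n-2}$. Hence
\[
\E X=\frac p4\sum_{n\in\Z}\frac{\Phi(x_n)}{x_n}+o(p),
\]
where
\[
\Phi(x)=4e^{-x}(1-e^{-x})^3\log2+2e^{-2x}(1-e^{-x})^2\log6=\sum_{j=1}^4a_je^{-jx}.
\]
The sum over $n$ is a periodic function of $\log_2p$. Its mean is $1/\log2$ times
\[
\int_0^\infty\frac{\Phi(x)}{x^2}\,dx=(36\log3-56\log2)\log2+(20\log2-12\log3)\log6=1.726\ldots
\]
Its other Fourier coefficients are $\Gamma(-1+it)\sum_ja_jj^{1-it}/\log2$, where $t$ is a nonzero multiple of $2\pi/\log2$. Since $|\Gamma(-1+it)|^2\le\pi/(t\sinh\pi t)$ and $\sum_jj|a_j|<100$, they contribute less than $10^{-3}$ in total. Thus $\E X\le0.625p$ for large $p$.

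By Jensen's inequality, $\sum_\mu p\,2^{-\neu(\mu)}6^{-\we(\mu)}\ge e^{0.06p}$, the sum being over measures of period $p$. Theorem~\ref{t.product}(a) now gives $P_p\ge e^{0.04p}\theta^p$. It also gives $P(\mu)\le p\,e^{0.0015p}\theta^{p-1}$ for each $\mu$.

Fix $k$. By the method of types, at most $p^{O(1)}e^{0.03p}$ orbits of period $p$ have $H'_k\le0.03$. So the closed condition $H_k\ge0.03k$ holds for $\mu_p$ with probability tending to $1$. It therefore holds almost surely for every limit in law, for all $k$.
\end{proof}

\section{Slow gauges: the upper bound}\label{s.upper}

In this section and the next, $b_n=e^{-\kappa n^\gamma}$ with $\kappa=-\log\theta$ and $0<\gamma<1$, and $p$ is large. The sequence $\ell_n\sim\kappa\gamma n^{\gamma-1}$ is decreasing. Constants denoted by $C$ depend only on $\kappa$ and $\gamma$. We write $P_p[\,\cdots]$ for the sum of $P(\mu)$ over the measures of period $p$ that satisfy the condition in brackets.

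\subsection{Two lemmas}

The first is a version of the Ma\~n\'e lemma; compare \cite{Bo2}.

\begin{lemma}\label{l.mane}
Suppose that the periodic measure $\mu$ maximizes $f$. For $m\ge1$, let $\epsilon_m=Cm^2b_{m+1}$. Then there is a step function $V$ of level $m$ such that
\[
G=A_{m+1}f+V-V\circ\sigma-\langle f,\mu\rangle
\]
satisfies $G\le\epsilon_m$ everywhere, and $G\ge-\epsilon_m$ on the words of $L_{m+1}$.
\end{lemma}

\begin{proof}
Let $\var_k$ denote the largest oscillation on a cylinder of length $k$, so that $\var_kf\le\sum_{j\ge k}b_j$. Let $U(\xi)$ be the supremum of the Birkhoff sums of $f-\langle f,\mu\rangle$ over the finite backward orbits of $\xi$, including the empty one. Comparison with periodic orbits gives $0\le U\le\sum_k\var_kf$. Also $\var_mU\le\sum_{k>m}\var_kf$. The function $f+U-U\circ\sigma-\langle f,\mu\rangle$ is nonpositive and has $\mu$-mean zero, so it vanishes on the orbit. Let $V$ be the average of $U$ on cylinders of length $m$. Then $G$ differs from that function by at most $\var_{m+1}f+2\var_mU\le\epsilon_m$.
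\end{proof}

\begin{lemma}\label{l.few}
There are at most $(p\log p)/m$ weak words of length at least $m$, and no more strong ones.
\end{lemma}

\begin{proof}
The difference $H'_n-H'_{n+1}$ is the mutual information between two letters, given the $n$ letters between them. A weak word of length $n$ contributes at least $(2\log2)/p$ to it. Sum over $n\ge m$ and use $H'_m\le(\log p)/m$. The claim about strong words follows from \eqref{e.cassaigne}.
\end{proof}

\subsection{Complexity at high levels}

\begin{proposition}\label{p.high}
For $C\le m\le p$ and $X\ge0$,
\[
P_p\Big[\sum_{n\ge m}s_n\ell_n\ge X\Big]\le e^{-p}+\exp\big(-X+Cm^{\gamma/2-1}p\log p\big).
\]
\end{proposition}

\begin{proof}
Put $J=\lceil m^{1-\gamma/2}\rceil\le m/2$ and $E=m^{\gamma/2-1}p\log p$. We use coordinates $z_\omega$ defined by $c_\omega=b_{|\omega|}\tanh z_\omega$. They are independent with density $1/(2\cosh^2z)$, whose logarithm is $2$-Lipschitz.

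We have $\E e^{|z_\omega|}<\infty$, and there are at most $2^p$ orbits. So, outside an event of probability $e^{-p}$, the sum of $1+|z_\omega|$ over the right special words of any orbit of period $p$ is at most $C_0p$, for an absolute constant $C_0$. For $t\in\Z/J\Z$, let $\cE_{\mu,t}$ be the set of $z$ such that $\mu$ is the only periodic maximizing measure and
\begin{equation}\label{e.interior}
\sum_{\omega\text{ right special},\ |\omega|\equiv t}(1+|z_\omega|)\le C_0p/J .
\end{equation}
It suffices to prove, for each $t$, that $\sum_\mu\P(\cE_{\mu,t})\le e^{-X+CE}$. Here $\mu$ runs over the measures in the statement for which $\cE_{\mu,t}\neq\varnothing$.

\smallskip
\emph{Step 1: each set is thin.} Let $Z_n$ be the space of real weights on the arcs of $\Gamma_n$ that satisfy Kirchhoff's law and have total weight zero. It has dimension $s_n$, and its elements pair with step functions of level $n+1$. We need three facts.

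First, $Z_n$ is spanned by integer vectors of $\ell^1$ norm at most $2p^2$. Indeed, the directed cycles $O$ of $\Gamma_n$ span the solutions of Kirchhoff's law, so we can take the vectors $w\mapsto p\,\mathbf 1_O(w)-|O|\,p\mu[w]$.

Second, $\zeta\in Z_n$ is determined by the numbers $2\langle h_\omega,\zeta\rangle=\zeta(\omega0)-\zeta(\omega1)$, with $\omega\in L_n$ right special. Indeed, if they all vanish, then the flow through the nodes is a stationary signed measure of total mass zero for the simple random walk on $\Gamma_n$, which is irreducible.

Third, the kernel of the natural projection $Z_{n+1}\to Z_n$ consists of the weights whose tables $(\zeta(x\omega y))_{x,y}$ have zero row and column sums. Its dimension is therefore the number of strong words of length $n$.

Consider the blocks of levels $[n,n+J)$ with $n\equiv t$ and $n>m-J$. Let $r_n$ be the rank of $Z_{n+J-1}\to Z_n$; it vanishes unless $n+J<p$. By the third fact and \eqref{e.cassaigne}, for every $j$ in the block, $s_j-r_n$ is at most the number of strong or weak words with length in the block. So Lemma~\ref{l.few} gives
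\begin{equation}\label{e.rank}
\sum_{\text{blocks}}r_n\log\frac{b_n}{b_{n+J}}\ge\sum_{j\ge m}s_j\ell_j-J\ell_{\lfloor m/2\rfloor}\frac{4p\log p}m\ge X-CE .
\end{equation}

By the first two facts, we can choose $r_n$ integer vectors $\zeta_i\in Z_{n+J-1}$ of norm at most $2p^2$, and a set $S_n$ of $r_n$ right special words of length $n$, such that the integer matrix $(2\langle h_\omega,\zeta_i\rangle)_{\omega\in S_n,\,i}$ is nonsingular. Its determinant is at least $1$ in absolute value. On $\cE_{\mu,t}$, Lemma~\ref{l.mane} gives
\[
|\langle A_{n+J}f,\zeta_i\rangle|\le Cp^4b_{n+J}\qquad(1\le i\le r_n).
\]
Given the coefficients outside $S_n$, these inequalities have probability at most $(Cp^4b_{n+J}/b_n)^{r_n}$. They do not involve later blocks.

Let $S=\bigcup S_n$, so that $\#S\le C_0p/J$. Let $\hat\cE_{\mu,t}$ be the projection of $\cE_{\mu,t}$ that forgets the coordinates in $S$. (The sets in this proof are analytic, hence measurable.) By \eqref{e.rank},
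\begin{equation}\label{e.thin}
\P(\cE_{\mu,t})\le e^{-X+CE}\,\P(\hat\cE_{\mu,t}).
\end{equation}

\smallskip
\emph{Step 2: the sets can be thickened and kept disjoint.} Put $\lambda=p^{-2}$. Let $k_\omega(\mu)=2p\langle h_\omega,\mu\rangle\in\Z$ for $|\omega|<p$, and $k_\omega(\mu)=0$ otherwise. Define
\[
\cE'_{\mu,t}=\cE_{\mu,t}+[0,\lambda)^S+\lambda k(\mu).
\]
By \eqref{e.interior}, every nonempty fiber of $\cE_{\mu,t}+[0,\lambda)^S$ contains a cube of probability at least $e^{-CE}$. Since $\|\lambda k(\mu)\|_1\le1$, the translation changes probabilities by a factor of at most $e^2$. Hence $\P(\hat\cE_{\mu,t})\le e^{CE}\P(\cE'_{\mu,t})$.

In view of \eqref{e.thin}, it remains to check that the sets $\cE'_{\mu,t}$ are disjoint. Suppose that $z\in\cE_{\mu,t}$ and $z'\in\cE_{\mu',t}$, with $\mu\ne\mu'$, give a common point. Then $k_\omega(\mu)>k_\omega(\mu')$ implies $z_\omega<z'_\omega$, and symmetrically. Also $z_\omega=z'_\omega$ for $|\omega|\ge p$. So the corresponding functions satisfy $\langle f-f',\mu-\mu'\rangle\le0$. This contradicts $\langle f,\mu-\mu'\rangle>0>\langle f',\mu-\mu'\rangle$.
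\end{proof}

\subsection{Complexity at low levels}

The error term above is too large when $m$ is comparable to $\log p$. Such levels need a different argument.

\begin{proposition}\label{p.low}
Let $0<\epsilon<1$ and $n_*=\lceil(\log p)^{8/\gamma}\rceil$. For large $p$,
\[
P_p[K_{n_*}\ge\epsilon p]\le\exp(-p^{1-\epsilon}).
\]
\end{proposition}

We will show that an orbit of this kind produces many nearly optimal subword statistics, and that on average there are few. Put
\[
M=\lceil p^{1-\epsilon}\rceil,\qquad T=n_*^3,\qquad\eta=\epsilon^2/20,\qquad n_i=\big\lfloor(1+\eta)^i\sqrt{\log p}\big\rfloor .
\]
Let $I=O(\log\log p)$ be the first index with $n_I\ge n_*$. Then $n_{I+3}\le2n_*$.

A \emph{bundle} $Y$ is an $M$-tuple of words of length $T$. Let $k_\omega(Y)$ be the total number of occurrences of $\omega0$ in these words, minus that of $\omega1$.

Given $1\le i\le I$, write $n=n_i$, $n'=n_{i+1}$ and $m=n_{i+2}$. The \emph{ends} of $Y$ are the first and last $m$ letters of each of its words. Its \emph{$i$-type} consists of its ends and the vector $(k_\omega(Y))_{|\omega|=n}$. Note that
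\begin{equation}\label{e.ends}
k_\omega(Y)-k_{0\omega}(Y)-k_{1\omega}(Y)\quad\text{depends only on the ends, if }|\omega|<m .
\end{equation}
So the $i$-type determines $k_\omega(Y)$ for all $|\omega|\le n$. By induction on the length, it determines the number of occurrences of each word of length at most $n$.

Let $F(Y)=\frac12\sum_{|\omega|\le m}c_\omega k_\omega(Y)$ and $\delta=2MT\epsilon_m$. We call $Y$ \emph{efficient} if $F(Y)\ge F(Y')-\delta$ for every bundle $Y'$ with the same ends. Let $\mathcal N_i$ be the number of $i$-types of efficient bundles. Proposition~\ref{p.low} follows from the next two lemmas by Markov's inequality.

\begin{lemma}
If $f$ has a maximizing measure $\mu$ of period $p$ with $K_{n_*}\ge\epsilon p$, then $\mathcal N_i\ge\exp(Mn_*^2/3)$ for some $i$.
\end{lemma}

\begin{proof}
Fix $i$. Let $Y$ consist of $M$ independent trajectories of the stationary $m$-step Markov chain that agrees with $\mu$ on words of length $m+1$. For any bundle, $F$ differs from the sum of the function $G$ of Lemma~\ref{l.mane} over the subwords of length $m+1$ by a quantity depending only on the ends. So $Y$ is always efficient. Its entropy satisfies $H(Y)\ge MTH'_m$.

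Let $q$ be the empirical distribution of the subwords of length $n$ of $Y$. It is a function of the $i$-type. Let $q^-$ be its marginal on the first $n_{i-1}$ letters, and put $d_i=n_i-n_{i-1}$. Given $q$, encode each word of $Y$ in consecutive blocks of $d_i$ letters, using the law $q$ conditioned on the preceding $n_{i-1}$ letters. Fewer than $2n$ letters are left over in each word, and we encode them uniformly. Averaging the code length over the $d_i$ possible offsets gives
\[
H(Y\mid q)\le\frac{MT}{d_i}\,\E\big[\Ent(q)-\Ent(q^-)\big]+2nM ,
\]
where $\Ent$ denotes the entropy of a probability vector.

Let $\hat H_j$ be the expected entropy of the empirical distribution of $M$ independent $\mu$-random words of length $j$. Both $q$ and $q^-$ are averages of at most $T$ such distributions. Hence $\E\Ent(q)\le\hat H_{n_i}+\log T$ and $\E\Ent(q^-)\ge\hat H_{n_{i-1}}$. Since $\log\mathcal N_i\ge H(Y)-H(Y\mid q)$, we obtain
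\begin{equation}\label{e.many}
\log\mathcal N_i\ge MT\beta_i-4n_*M,\qquad\beta_i=H'_{n_{i+2}}-\frac{\hat H_{n_i}-\hat H_{n_{i-1}}+\log T}{d_i}.
\end{equation}

By concavity, and because nonzero empirical frequencies are at least $1/M$,
\[
\hat H_j\le\sum_{w\in L_j}\mu[w]\min\big(-\log\mu[w],\,\log M\big).
\]
At least $\epsilon p/2$ words of $L_{n_I}$ have mass at most $2/(\epsilon p)$, and together they have mass at least $\epsilon/2$. So $H_{n_I}-\hat H_{n_I}\ge(\epsilon^2/2-o(1))\log p$.

On the other hand, $H'_{n_{i+2}}\ge(H_{n_{i+3}}-H_{n_{i+2}})/d_{i+3}$ and $d_i/d_{i+3}\ge1-4\eta$. Therefore
\[
\sum_{i=1}^Id_i\beta_i\ge(1-4\eta)(H_{n_I}-H_{n_3})-\hat H_{n_I}-I\log T\ge\Big(\frac{\epsilon^2}2-4\eta-o(1)\Big)\log p\ge1 .
\]
Thus $\beta_i\ge1/(2n_*)$ for some $i$, and \eqref{e.many} gives the lemma.
\end{proof}

\begin{lemma}
For every $i$ we have $\E\mathcal N_i\le\exp(4n_*M)$.
\end{lemma}

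\begin{proof}
There are at most $e^{3n_*M}$ choices of ends. We fix one, and show that the expected number of efficient types with these ends is at most $2e^{3M}$. We want to translate the coefficients, so we must first deal with the boundary of the brick.

Choose a small $a>0$, depending only on $\eta$, such that $(4a)^{n'-n}\le e^{-2n}$. Put
\[
\psi_1(x)=\tfrac12\exp\big(-n^2(|x|-1+a)^+\big),\qquad\psi_0=(\tfrac12-\psi_1)\mathbf 1_{[-1,1]}.
\]
Then $\psi_0$ has mass at most $a$. The sum $\psi_0+\psi_1$ dominates the uniform density and has mass at most $1+e^{-an^2}$. For all words $v$ with $n\le|v|\le n'$, replace the density of $c_v/b_{|v|}$ by $\psi_0+\psi_1$, normalized. The original expectation is at most twice the new one. Under the new law each such word is independently \emph{frozen} (drawn from $\psi_0$) with probability at most $a$. If it is not frozen, the logarithm of the density of $c_v$ is $n^2/b_{n'}$-Lipschitz on the whole line.

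Starting from a word $\omega$ of length $n$, repeatedly replace a frozen word $v$ by the two words $0v$ and $1v$. Call $\omega$ \emph{blocked} if $n'-n$ replacements occur. Otherwise the process ends with a set $\partial\omega$ of at most $n$ unfrozen words. A binary tree has at most $4^j$ rooted subtrees with $j$ nodes, so each $\omega$ is blocked with probability at most $e^{-2n}$. These events are independent. Each $k_\omega$ takes at most $3MT$ values, and
\[
\E(3MT)^{\#\{\text{blocked words}\}}\le\exp(3MT\,2^ne^{-2n})\le e^M .
\]
So it suffices to condition on the set of frozen words, and to bound by $e^{2M}$ the expected number of vectors $k=(k_\omega(Y))_{\omega\text{ unblocked}}$ that come from efficient bundles.

Let $\cE_k$ be the set of coefficient vectors for which $k$ arises in this way. It is empty unless $\|k\|_1\le MT$. Put $\lambda=\sqrt{b_{n'}b_m}$, and note that $b_m/b_{n'}$ is smaller than every negative power of $\log p$. Let $\cE'_k$ be obtained from $\cE_k$ by adding $\lambda k_\omega$ to $c_v$, for each unblocked $\omega$ and each $v\in\partial\omega$. Then
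\[
\P(\cE_k)\le\exp(n^3\lambda MT/b_{n'})\,\P(\cE'_k)\le e^M\,\P(\cE'_k).
\]
Suppose that $\cE'_k$ meets $\cE'_{k'}$. Adding the efficiency inequalities of the two corresponding bundles and using \eqref{e.ends}, we get $\frac\lambda2\|k-k'\|_2^2\le2\delta$. So $k$ and $k'$ differ in at most
\[
4\delta/\lambda\le CMTm^2\sqrt{b_m/b_{n'}}
\]
coordinates. It follows that no point lies in more than $(2^n\cdot3MT)^{4\delta/\lambda}\le e^M$ of the sets $\cE'_k$. Hence $\sum_k\P(\cE_k)\le e^{2M}$.
\end{proof}

\subsection{Conclusion}

The following lower bound is proved in the next section.

\begin{proposition}\label{p.sturm}
For every large $p$ there is a measure $\mu$ of period $p$ such that $P(\mu)\ge\exp(-\kappa p^\gamma-o(p^\gamma))$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t.transition}(b)]
Fix a small $\epsilon\in(0,1-\gamma)$, and put $m_*=\lceil p^{1-\gamma/4}\rceil$. Call a set of orbits \emph{negligible} if its total probability is at most $\exp(-p^{\gamma'})$ for some $\gamma'>\gamma$.

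We claim that the orbits with $K_{m_*}\ge2\epsilon p$ are negligible. By Proposition~\ref{p.low} we may assume that $K_{n_*}<\epsilon p$. Then $K_{2m}-K_m\ge\epsilon p/\log_2p$ for some $m=2^jn_*\le m_*$, and so
\[
\sum_{n\ge m}s_n\ell_n\ge X=\epsilon p\,\ell_{2m}/\log_2p .
\]
Since $m^{\gamma/2}\ge(\log p)^4$, the error term in Proposition~\ref{p.high} is $o(X)$. Since $m\le m_*$, we have $X\ge p^{\gamma+\gamma(1-\gamma)/4-o(1)}$. The claim follows.

For the remaining orbits, \eqref{e.tau} gives
\begin{equation}\label{e.cost}
\sum_{n\ge m_*}s_n\ell_n\ge\sum_{2\epsilon p\le j<p}\ell_{\tau_j}\ge\sum_{2\epsilon p\le j<p}\ell_{j-1}=\big(1-(2\epsilon)^\gamma-o(1)\big)\kappa p^\gamma .
\end{equation}
For $m=m_*$ the error term in Proposition~\ref{p.high} is $o(p^\gamma)$. Letting $\epsilon\to0$ and using Proposition~\ref{p.sturm}, we obtain $\log P_p\sim-\kappa p^\gamma$.

Finally, fix $\alpha>0$ and suppose that $K_n\ge n+\alpha p$ for some $n$. Every $j$ with $K_n-\alpha p/2\le j<K_n$ satisfies $j\ge\alpha p/2$ and $\tau_j\le j-\alpha p/2$. If $\epsilon\le\alpha/4$, the bound \eqref{e.cost} therefore improves by $c\,p^\gamma$, where $c>0$ does not depend on $\epsilon$. For small $\epsilon$, Proposition~\ref{p.high} shows that these orbits have total probability $o(P_p)$. As $K_n\ge n$ for all $n\le p$, the theorem is proved.
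\end{proof}

\section{Slow gauges: the lower bound}\label{s.lower}

We now prove Proposition~\ref{p.sturm}. Consecutive terms of the gauge are no longer well separated. We compensate by choosing an orbit whose bispecial words have well separated lengths.

\subsection{Choice of the orbit}

Let $Q=(\log\log p)^2$, and let $\|\cdot\|$ denote the distance to $\Z$. For $1\le l<p$, at most $2\varrho p$ residues $q$ prime to $p$ satisfy $\|lq/p\|<\varrho$. The number of residues prime to $p$ is at least a constant times $p/\log\log p$. So one of them satisfies
\[
\|lq/p\|\ge l^{-1-\gamma/4}/Q\qquad(1\le l<p).
\]
Let $\mu$ be the Sturmian measure of rotation number $q/p$.

We use the following standard facts: see \cite{Be} and \cite[Chapter~2]{Lo}. The complexity is $K_n=\min(n+1,p)$. The bispecial words $\omega_1,\dots,\omega_J$ have lengths $0=n_1<\dots<n_J=p-2$; the last is weak and the others are neutral. The graph $\Gamma_{n_j}$ consists of two cycles that meet only at $\omega_j$. Their lengths $l_j\le l'_j$ are the denominators of two Farey neighbors enclosing $q/p$. Finally, $l_j+l'_j=n_j+2$ and $n_{j+1}-n_j\in\{l_j,l'_j\}$.

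Since $\|l_jq/p\|<1/l'_j$, we have $l_j\ge n_j^{1-\gamma/4}/(2Q)$ for all $j$. Let $j_0$ be the first index with $n_{j_0}\ge\sqrt{\log p}$, and put $m_0=n_{j_0+1}=O(\sqrt{\log p})$. It follows that, for large $p$,
\begin{equation}\label{e.separation}
j\le n_j^{\gamma/3},\qquad b_{n_{j+1}}\le b_{n_j+l_j}\le b_{n_j}\exp(-n_j^{2\gamma/3})\qquad(j\ge j_0),
\end{equation}
where the term $b_{n_{j+1}}$ is omitted if $j=J$.

The minimal absent words are the absent corners of the $\omega_j$. There is one for each $j<J$, denoted $w_j$, and there are two for $j=J$. Given an invariant probability $\nu$, let $\nu_j$ be the total mass of the absent corners of $\omega_j$.

\subsection{A linear sweep}

By \eqref{e.fatou} we may replace $f$ by $A_{N+1}f$ with $N\ge p$; all estimates will be uniform in $N$. The lowest levels are prescribed by hand. Let
\[
f_0=-t_0\sum_{j\le j_0}\chi_{w_j},\qquad t_0=b_{n_{j_0}+1}/(2j_0).
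\]
The Haar coefficients of $f_0$ are at most $b_{n_{j_0}+1}/2$ in absolute value, and they vanish for words longer than $n_{j_0}+1$. Let $\tilde c_v$ be the Haar coefficients of $f-f_0$. We condition on the event that $|\tilde c_v|\le b_{m_0}$ whenever $1\le|v|\le m_0$. It has probability $\exp(-p^{o(1)})$. After conditioning, the $\tilde c_v$ with $|v|=m\ge1$ are independent and uniform on $[-\tilde b_m,\tilde b_m]$, where $\tilde b_m=\min(b_m,b_{m_0})$.

Start from $\rho_{N+1}=0$. For $n=N-1,\dots,0$, form $g$ as in \eqref{e.g}, with $\tilde c_v$ in place of $c_v$. Since there are no strong words, we can write
\[
g(x\omega y)=\phi(x\omega)+\phi'(\omega y)\qquad\text{for all }x\omega y\in L_{n+2},
\]
where $\phi$ and $\phi'$ are supported on $L_{n+1}$ and depend linearly on $g$. Indeed, if $\omega$ is not neutral, one of the two terms suffices. If $\omega$ is neutral with absent corner $x\omega y$, we set $\phi'(\omega\bar y)=0$ and solve for the other three values. Thus $\|\phi\|_1+\|\phi'\|_1$ is at most the $\ell^1$ norm of $g$ on $L_{n+2}$, or twice that if $n$ is one of the $n_j$.

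Put $\rho_{n+1}=\phi+\phi'$, and let $d_v$ be the value of $\phi+\phi'\circ\sigma-g$ on an absent word $v$ of length $n+2$. At the end we obtain, with $r=\rho_1(0)-\rho_1(1)$,
\begin{equation}\label{e.expansion}
\langle f,\mu-\nu\rangle=t_0\sum_{j\le j_0}\nu_j+\sum_{v\text{ absent}}d_v\,\nu[v]+(\tilde c_\varnothing+r)\langle h_\varnothing,\mu-\nu\rangle .
\end{equation}
Each $d_v$ is a linear function of the $\tilde c_u$ with $|u|\ge|v|-1$. Moreover,
\begin{equation}\label{e.R}
|d_v|\le2R_{|v|-2},\quad|r|\le R_0,\qquad\text{where }R_n=\sum_{m>n}2^{\#\{j\,:\,n\le n_j<m\}}(m+2)\,\tilde b_m .
\end{equation}
For $n\ge m_0$, the power of $2$ is at most $2\sqrt{b_n/b_m}$ by \eqref{e.separation}. Hence
\[
R_n\le Cn^2b_n\quad(n\ge m_0),\qquad R_n\le C2^{j_0}m_0^2b_{m_0}\quad(n<m_0).
\]

\subsection{Collecting the terms}

Assign each absent word $v$ to a shortest absent subword $w$ of it. Then $w$ is a corner of some $\omega_j$, and $v$ is a walk in $\Gamma_{n_j}$. Call $v$ \emph{short} if $j>j_0$ and $|v|<|w|+l_j$.

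The words of length $m$ assigned to $w$ have total mass at most $m\,\nu[w]$. So the words assigned to $w$ that are not short contribute to \eqref{e.expansion}, in absolute value, at most $n_j^Cb_{n_j+l_j}\,\nu[w]$ if $j>j_0$, and at most $2^{j_0}m_0^Cb_{m_0}\,\nu[w]$ if $j\le j_0$.

The word $w$ is a walk of two arcs through the node $\omega_j$. It extends uniquely in $\Gamma_{n_j}$ by up to $l_j-1$ arcs in each direction. So at most $l_j^2$ short words $v=uwu'$ are assigned to $w$. Any other extension of $w$ by $|u|$ letters on the left and $|u'|$ on the right contains some $w_i$ with $i<j$. Hence
\[
0\le\nu[w]-\nu[v]\le|v|\sum_{i<j}\nu_i .
\]
Replacing $\nu[v]$ by $\nu[w]$ for all these short words thus makes an error of at most $n_j^Cb_{n_j}\sum_{i<j}\nu_i$.

Let $\Pi_w$ be the sum of $d_v$ over the short words assigned to $w$, and put $\bar n_j=\max(n_j,n_{j_0})$. By \eqref{e.separation}, the preceding estimates give
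\begin{equation}\label{e.collected}
\sum_vd_v\,\nu[v]\ge\sum_w\Pi_w\,\nu[w]-\sum_jb_{\bar n_j}\exp(-\bar n_j^{\gamma/2})\,\nu_j ,
\end{equation}
where $w$ runs over the absent corners of the $\omega_j$ with $j>j_0$.

For each such corner $w=x\omega_jy$, call the coefficient $\tilde c_{x\omega_j}$ \emph{distinguished}. By construction,
\[
\Pi_w=\pm\tilde c_{x\omega_j}+Y_w+Y'_w .
\]
Here $Y_w$ is a linear function of the undistinguished coefficients, and $Y'_w$ is a linear function of the distinguished ones of index greater than $j$. Applying \eqref{e.R} to each part, we get $|Y_w|\le p^Cb_{n_j+1}$ and $|Y'_w|\le n_j^Cb_{n_j+l_j}\le b_{n_j+1}/8$.

The conditions $|Y_w|\le b_{n_j+1}/4$ define a symmetric convex set. The box of undistinguished coefficients is covered by $p^{CJ}$ translates of this set. Among these translates, none meets the box in a larger volume than the set itself does, by Anderson's inequality \cite{An}. So the conditions hold with probability at least $p^{-CJ}$. Independently, all the terms $\pm\tilde c_{x\omega_j}$ are at least $b_{n_j+1}/2$ with probability at least $4^{-J-1}$. When both events occur,
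\begin{equation}\label{e.penalty}
\Pi_w\ge b_{n_j+1}/8\quad\text{for all these }w.
\end{equation}

It remains to treat the last term of \eqref{e.expansion}. The average of $h_\varnothing$ along any word of $L_p$ is $\langle h_\varnothing,\mu\rangle$, so
\[
|\langle h_\varnothing,\mu-\nu\rangle|\le p\sum_j\nu_j .
\]
The coefficient $c_\varnothing$ is uniform on $[-1,1]$ and has not been used so far, while $r$ and $\tilde c_\varnothing-c_\varnothing$ are $o(1)$. So $|\tilde c_\varnothing+r|\le b_p/p^2$ with conditional probability $b_p/p^2$.

On the intersection of these events, \eqref{e.expansion}, \eqref{e.collected} and \eqref{e.penalty} bound $\langle f,\mu-\nu\rangle$ from below by a combination of the $\nu_j$ with positive coefficients. So $\mu$ is maximizing. Since $J\le p^{\gamma/3}$, the intersection has probability at least $b_p\exp(-o(p^\gamma))$. This proves Proposition~\ref{p.sturm}. \qed

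\section{Directions for future research}\label{s.questions}

The geometric gauges are understood only in part. We do not know whether $\lim P_p^{1/p}$ exists, nor whether the positive entropy in Theorem~\ref{t.critical} persists for all $\theta<1$. The value $\theta=1/2$, which corresponds to Lipschitz regularity for the doubling map, is of particular interest. For small $\theta$ the problem reduces to a combinatorial one: find the exponential growth rate of $\sum2^{-\neu(\mu)}6^{-\we(\mu)}$ over the orbits of period $p$.

The constants $2$ and $6$ come from the fact that a $2\times2$ table with given margins has a single free entry. For larger alphabets the tables form transportation polytopes of higher dimension. It would be interesting to find the corresponding local factors in terms of the graph of two-sided extensions of each bispecial word.

Finally, Theorem~\ref{t.transition}(b) describes the complexity only up to $o(p)$. One may ask whether, for $\gamma<1$, the random variables $\max_ns_n(\mu_p)$ are tight, so that long optimal orbits have linear complexity at every scale.

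\end{document}
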